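\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\Box$\vskip 2ex}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\g}{\mathfrak g}
\newcommand{\x}{\mathbf x}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{On the causality structures of a nonlinear stationary diffusion: a density factorization approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gauss--Markov process generally has several white noise models besides the forward and the backward one. They arise by pole flipping and are parametrized by an algebraic Riccati equation. We solve the corresponding problem for globally Lipschitz models of nonlinear stationary diffusions with additive noise of full rank and Gaussian tails. All drifts are smooth, with at most linear growth and matching bounds on their derivatives. We prove that a Lipschitz vector field represents the process with a white, possibly anticipating, noise if and only if it is a cascade of forward and backward equations along a chain of Markovian linear projections of the state. The model is given in closed form by the invariant densities of these projections. No hyperbolicity or well-posedness is assumed. Two layers always suffice in the Gaussian case, whereas a nonlinear model of dimension $n$ may need $n$.
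\end{abstract}

\section{Introduction}
A stationary Markov process $\x=\{x(t)\}$ with values in $\R^n$ is often described by an equation
\begin{equation}\label{model}
dx=b(x)\,dt+dw ,
\end{equation}
where $w$ is a standard Wiener process.\footnote{A constant nonsingular noise coefficient can be removed by a linear change of coordinates.} The process does not determine $b$ until one specifies how the noise is related to the past and the future of the state. This leaves three problems:
\begin{enumerate}
\item Find the forward model $b=a_+$, whose future noise is independent of the past of $\x$.
\item Find the backward model $b=a_-$. The answer is $a_-=a_+-\nabla\log\rho$, where $\rho$ is the invariant density \cite{Nelson,Anderson,Follmer,HP}.
\item Find \emph{all} $b$ for which the process $w$ defined by \eqref{model} is a Wiener process, that is, all causality structures of $\x$.
\end{enumerate}

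For linear models the third problem is well understood. The models are obtained by flipping poles, and they correspond to the solutions of an algebraic Riccati equation, or to the invariant subspaces of the state matrix; see \cite{PP,MF}, \cite[Ch.~16]{LP} and, for related results, \cite{GL,BF}. Ferrante and Picci \cite{FP}, whose paper is our starting point, separate the selection of a model into the choice of a state space and the choice of a causality structure on it, and combine the two in closed form. The second choice makes sense for any diffusion. The difficulty is that a nonlinear diffusion has no transfer function and no poles to flip.

In this paper we solve the third problem for globally Lipschitz $b$, when $\x$ has Gaussian tails and the drifts obey the growth bounds of Definition~\ref{tame}. Suppose that a linear projection of $\x$ satisfies a closed equation in one of the two directions of time. The projection is then itself a diffusion, and it may in turn have such a projection. Iterating gives a chain of Markov processes with densities $\rho=\rho_r,\dots,\rho_1,\rho_0=1$, each step being forward or backward. Theorem~\ref{main} states that a Lipschitz field $b$ is a model exactly when, for some such chain,
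\[
b=a_+-\sum_{\text{backward steps }j}\nabla\log\frac{\rho_j}{\rho_{j-1}} .
\]
Thus the chain rule factorization of $\rho$ takes over the role of spectral factorization. In particular, a diffusion without such projections has no Lipschitz model of mixed causality, and a Gauss--Markov process has no nonlinear Lipschitz model.

Two lines of earlier work are close to this. The first is the study of the Markov field property for stochastic equations with boundary conditions, where affine drifts are singled out in dimension one and triangular drifts give further examples in higher dimension \cite{NP,MFerr,AFN,FN}. There the equation is given, and the boundary condition makes the solution a function of the noise, so that its law can be analysed by a change of variables. In our problem the process is given, the equation is unknown, and the noise need not determine the state. The second concerns linear mixed causal--noncausal autoregressions with non-Gaussian noise. Gouri\'eroux and Jasiak \cite{GJ} express their forward transition density through the marginal density of the noncausal component. This is a discrete-time, two-layer counterpart of the easy half of our theorem. Our main contribution is the converse, that there are no other models.

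The proof turns whiteness of the noise into linear conditions on a Lie algebra of first-order operators, somewhat as the estimation algebra is used in nonlinear filtering \cite{Brockett}. This algebra is then studied by Fourier analysis. We work in continuous time with noise of full rank, so the linear results for singular noise are not special cases of ours.

\section{Background on time reversal and autonomous subspaces}
We write $\langle x\rangle=1+|x|$, $\tau_vf=f(\cdot+v)$ and $\partial_z=z\cdot\nabla$. The dot product is bilinear on $\C^n$, and $V_\C$ is the complexification of a real subspace $V$. A function $f$ is \emph{constant along} $V$ if $\tau_vf=f$ for all $v\in V$.

\begin{defn}\label{tame}{\em
A smooth vector field $a$ is \emph{tame} if $|\partial^\alpha a(x)|\le C_\alpha\langle x\rangle^{1+|\alpha|}$ for all multi-indices $\alpha$. A stationary process $\x=\{x(t);\,t\in\R\}$ is a \emph{tame diffusion} if $\E e^{\kappa|x(0)|^2}<\infty$ for some $\kappa>0$ and $dx=a_+(x)dt+dw$, where $a_+$ is tame and $w$ is a Wiener process whose increments after $t$ are independent of $\{x(s);\,s\le t\}$. A tame field $b$ is a \emph{model} of $\x$ if
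\[
w_b(t):=x(t)-x(0)-\int_0^tb(x(s))\,ds
\]
has the law of a standard Wiener process. It is a \emph{Lipschitz model} if moreover its Jacobian $Db$ is bounded.}
\end{defn}

Every field with bounded derivatives of all positive orders is tame. By stationarity it suffices to check the law of $w_b$ for $t\ge0$.

\begin{prop}\label{rev}{\em
A tame diffusion is ergodic and has a smooth positive density $\rho$. The field $\nabla\log\rho$ is tame, and $\rho(x)\le Ce^{-\kappa'|x|^2}$ for some $\kappa'>0$. The process $\{x(-t)\}$ is a tame diffusion with drift $-a_-$, where $a_-:=a_+-\nabla\log\rho$. Its models are the fields $-b$ with $b$ a model of $\x$.}
\end{prop}
\pf
The first sentence is classical for nondegenerate diffusions, and $\frac12\Delta\rho=\dv(\rho a_+)$. On the unit ball, the function $y\mapsto\rho(x+y/\langle x\rangle)$ solves an equation of the same form whose drift has all derivatives bounded uniformly in $x$. Harnack's inequality and interior estimates \cite{GT} give $|\partial^\alpha\rho|\le C_\alpha\langle x\rangle^{|\alpha|}\rho$, so $\nabla\log\rho$ is tame. They also bound $\rho(x)$ by $C\langle x\rangle^n$ times the mass of the unit ball at $x$, which gives the Gaussian bound. Since $\E|a_+(x(0))|^2<\infty$, the time reversal theorem of \cite{Follmer} shows that $\{x(-t)\}$ is a diffusion with drift $-a_++\nabla\log\rho$. Finally, the noise associated with $-b$ and $\{x(-t)\}$ is $w_b(-t)$.
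\epf

\begin{defn}{\em
Let $Y$ be a subspace with orthogonal projection $\pi$, and let $\sigma\in\{+,-\}$. We call $Y$ \emph{$\sigma$-autonomous} for $\x$ if $\pi a_\sigma$ is constant along $Y^\perp$.}
\end{defn}

These two cases correspond to the criteria of Dynkin and of Rogers and Pitman for a function of a Markov process to be Markov; see \cite{RP}.

\begin{prop}\label{lift}{\em
Let $Y$ be $\sigma$-autonomous. Then $\pi\x$ is a tame diffusion on $Y$. Denote its drifts and density by $a'_\pm$ and $\rho'$. A tame field $b'$ on $Y$ is a model of $\pi\x$ if and only if
\begin{equation}\label{lifted}
b:=b'\circ\pi+(I-\pi)a_\sigma
\end{equation}
is a model of $\x$. Moreover,
\begin{equation}\label{rec}
a_+-b=(a'_+-b')\circ\pi+
\begin{cases}0,&\sigma=+,\\ \nabla\log\bigl(\rho/(\rho'\circ\pi)\bigr),&\sigma=-.\end{cases}
\end{equation}}
\end{prop}
\pf
Let $\sigma=+$. Then $\pi\x$ solves a closed equation with drift $a'_+=\pi a_+|_Y$ and noise $\pi w$. For $t\ge0$ it is a function of $x(0)$ and $\pi w$, so it is independent of $(I-\pi)w$. Since $w_b=w_{b'}+(I-\pi)w$, the equivalence follows. Proposition~\ref{rev} reduces the case $\sigma=-$ to this one. In both cases $a_\sigma-b=(a'_\sigma-b')\circ\pi$, which is \eqref{rec}.
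\epf

For a function of polynomial growth write $f(x)=\int e^{\ii l\cdot x}\tilde f(l)\,dl$ in the sense of distributions, and let $\spec f$ be the support of $\tilde f$. We shall need the following standard fact.

\begin{lem}\label{hyper}{\em
If $f$ is bounded and continuous and $\spec f\subset\bigcup_{j=1}^p\{l:(l-k_j)\cdot v_j=0\}$, then $\prod_j(\tau_{v_j}-e^{\ii k_j\cdot v_j})f=0$.}
\end{lem}
\pf
The symbol of the operator vanishes on $\spec f$ and $\tilde f$ has finite order. Hence a power of the operator annihilates $f$ \cite[Thm.~2.3.3]{Hor}. If $\phi$ is bounded, $|\lambda|=1$ and $(\tau_v-\lambda)^2\phi=0$, then $\lambda^{-m}\tau_{mv}\phi=\phi+m\lambda^{-1}(\tau_v-\lambda)\phi$ for all $m\ge1$, so $(\tau_v-\lambda)\phi=0$. The repeated factors can therefore be removed one at a time.
\epf

\section{From a model to a factorization of the density}
In this section and the next, $\x$ is a tame diffusion on $\R^n$, $n\ge1$, and $b$ is a Lipschitz model. Put
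\[
u_+:=a_+-b,\qquad u_-:=b-a_-,\qquad
c_\pm:=\tfrac12\dv u_\pm+\tfrac12|u_\pm|^2\pm b\cdot u_\pm,\qquad K:=b\cdot\nabla-c_+ .
\]
A \emph{word} is a finite, possibly empty, product of operators $\tau_v$, $\partial_z$ and $K$. Let $\mathcal E$ be the algebra of smooth complex functions each of whose derivatives is $O(e^{C|x|})$ for some $C$.

\begin{lem}\label{fact}{\em
There is a factorization $\rho=gh$ into smooth positive functions with $\nabla\log h=u_+$ and $\nabla\log g=u_-$. For every word $T$,
\begin{equation}\label{words}
\int g\,Th\,dx=\begin{cases}1,&\text{if $T$ contains only translations},\\0,&\text{otherwise}.\end{cases}
\end{equation}}
\end{lem}
\pf
Let $\theta$ be a bounded deterministic function on a compact interval of $[0,\infty)$. Since $dw_b=dw+u_+(x)dt$, the Cameron--Martin formula gives
\begin{equation}\label{cm}
1=\E\exp\Bigl(\int\theta\cdot dw_b-\tfrac12\int|\theta|^2dt\Bigr)=\E\exp\int\theta\cdot u_+(x^\theta)\,dt ,
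\end{equation}
where $dx^\theta=(a_+(x^\theta)+\theta)dt+dw$ and $x^\theta(0)=x(0)$. Let $\theta$ take the values $v_0/\delta,\dots,v_m/\delta$ on intervals of length $\delta$, separated by gaps of lengths $t_1,\dots,t_m\ge0$ on which $\theta=0$. By Gronwall's inequality the last exponent in \eqref{cm} is at most $C(1+|x(0)|+\sup|w|)$, uniformly for $\delta\le1$. Letting $\delta\to0$, dominated convergence yields
\begin{equation}\label{SP}
\int\rho\;S_{v_0}P_{t_1}S_{v_1}\cdots P_{t_m}S_{v_m}1\,dx=1 .
\end{equation}
Here $P_t$ is the transition semigroup of $\x$ and
\[
S_v\phi(x):=\exp\Bigl(\int_0^1v\cdot u_+(x+sv)\,ds\Bigr)\phi(x+v).
\]

If $\sum v_j=0$, then $S_{v_0}\cdots S_{v_m}$ is multiplication by $H(x)=\exp\oint u_+$, the integral being taken around the corresponding polygon based at $x$. Going around once and twice in \eqref{SP} gives $\int\rho H=\int\rho H^2=1$. Hence $H\equiv1$ and $u_+=\nabla\log h$ for some $h>0$. Put $g=\rho/h$. Then $S_v=h^{-1}\tau_vh$, and the generator of $P_t$ is
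\begin{equation}\label{gen}
L=\tfrac12\Delta+a_+\cdot\nabla=h^{-1}(\tfrac12\Delta+K)h .
\end{equation}

Now differentiate \eqref{SP} at zero in all the $t_j$ and in any chosen subset of the $v_j$, from right to left. At each stage the factor being differentiated acts on an element of $\mathcal E$. Its difference quotients converge pointwise under a bound $Ce^{C|x|}$ (for $P_t$, by It\^o's formula), and the factors to its left preserve such bounds. So the differentiation is legitimate. It proves \eqref{words} with $\frac12\Delta+K$ in place of $K$. Since $\Delta$ is a sum of words, \eqref{words} follows.
\epf

By \eqref{gen} and stationarity, $(\frac12\Delta+K)h=0$ and $(\frac12\Delta+K^*)g=0$, where $*$ denotes the formal transpose. The second equation says that
\[
c_-=c_++\dv b .
\]
Reversing time replaces $b$ by $-b$, and exchanges $g$ with $h$ and $c_+$ with $c_-$.

Words preserve $h\mathcal E$ and their transposes preserve $g\mathcal E$. The elements of $\rho\mathcal E$ decay faster than every exponential, together with their derivatives. Define
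\[
N:=\Bigl\{f\in h\mathcal E:\int g\,Tf\,dx=0\text{ for all words }T\Bigr\},\qquad M:=\C h+N .
\]
Words preserve $N$, and by \eqref{words} the operators $K$, $\partial_z$ and $\tau_v-1$ map $M$ into $N$. Let $\g$ be the set of \emph{all} operators $X=\xi\cdot\nabla+\gamma$ with coefficients in $\mathcal E$ such that $XM\subset N$. This is a complex Lie algebra containing $K$ and all $\partial_z$. It is invariant under complex conjugation and under translation of the coefficients. We identify $X$ with $(\xi,\gamma)$ and call $\xi$ its \emph{vector part}. If $\xi=0$, then $\bar\gamma\gamma h\in N$ and so $\int\rho|\gamma|^2=0$. Thus
\begin{equation}\label{nomult}
\text{$\g$ contains no nonzero multiplication operator.}
\end{equation}

Let $\mathcal R$ be the set of $\C^{n+1}$-valued functions $\varphi=(T^*g)(\nabla f,f)$, with $T$ a word and $f\in M$. By definition,
\begin{equation}\label{ann}
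X\in\g\iff\int\varphi\cdot X\,dx=0\quad\text{for all }\varphi\in\mathcal R .
\end{equation}
Each transform $\hat\varphi(l):=\int e^{\ii l\cdot x}\varphi(x)dx$ is entire. For $l\in\R^n$ let $\g_l\subset\C^{n+1}$ be the annihilator of all the vectors $\hat\varphi(l)$. Then $(z,\gamma)\in\g_l$ means that
\[
e^{\ii l\cdot x}(z\cdot\nabla+\gamma)\in\g .
\]
A nonzero operator of this form is called a \emph{mode}, with \emph{frequency} $l$ and \emph{direction} $z$. We denote it by $(l,z,\gamma)$ or just $(l,z)$. By \eqref{nomult}, $z\neq0$. The set $\Lambda$ of frequencies is closed, and it is symmetric because $(-l,\bar z,\bar\gamma)$ is also a mode.

Call $X\in\g$ \emph{tempered} if its coefficients and all their derivatives have polynomial growth. Applying \eqref{ann} to all translates of a tempered $X$ gives
\begin{equation}\label{specin}
\hat\varphi\cdot\tilde X=0\quad(\varphi\in\mathcal R),\qquad\text{hence}\qquad\spec X\subset\Lambda .
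\end{equation}
By \eqref{ann}, the convolution of a tempered $X$ with a Schwartz function is again a tempered element of $\g$. In particular we may multiply $\tilde X$ by a smooth cutoff.

We next find a substitute for the state matrix of a linear model. For $R\ge0$ put $f^R(v):=\E f(v+x(0)+R\omega)$, where $\omega$ is an independent standard normal vector. A \emph{mean} is any limit of matrices $Db^{R_k}(v_k)$ with $R_k\to\infty$ and $v_k\in\R^n$. Means exist because $Db$ is bounded. If a function $\nu\cdot\partial_\zeta b$ is constant, it equals $\nu\cdot A\zeta$ for every mean $A$.

\begin{lem}\label{means}{\em
\begin{enumerate}
\item The functions $c_\pm^0$ are bounded.
\item If $A$ is a mean and $(l,z,\gamma)$ is a mode, then $(e^{sA\tp}l,e^{-sA}z,\gamma)$ is a mode for every $s\in\R$.
\item If $A\zeta=0$ for all means $A$, then $\zeta=0$.
\end{enumerate}}
\end{lem}
\pf
1) The words $\partial_z$ and $\tau_vK\tau_{-v}$ in \eqref{words} give $\int\rho u_+=0$ and
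\[
c_+^0(v)=\int\rho(y)\,u_+(y)\cdot\bigl(b(v+y)-b(v)\bigr)dy .
\]
This is bounded since $b$ is Lipschitz. So is $c_--c_+=\dv b$.

2) The operators $\bigl(b^{R_k}(x+v_k)-b^{R_k}(v_k)\bigr)\cdot\nabla-c_+^{R_k}(x+v_k)$ belong to $\g$. The functions $Db^R$ and $c_+^R$ are uniformly bounded and have gradients $O(1/R)$. Hence a subsequence of these operators converges pointwise, under a bound $C\langle x\rangle$, to $Z=Ax\cdot\nabla+\gamma_0$ with $\gamma_0$ constant. By \eqref{ann}, $Z\in\g$. The operator $X(s)$ with data $(e^{sA\tp}l,e^{-sA}z,\gamma)$ satisfies $X'(s)=[Z,X(s)]$, so all its derivatives at $s=0$ lie in $\g$. The analytic function $\hat\varphi(e^{sA\tp}l)\cdot(e^{-sA}z,\gamma)$ therefore vanishes identically for each $\varphi\in\mathcal R$.

3) By compactness the hypothesis gives $\sup|\partial_\zeta b^R|\to0$ as $R\to\infty$. Since $|b^R-b|\le C(1+R)$, we get $b(s\zeta)=o(s)$ as $s\to\infty$. Let $J_\pm(v)^2=\int\rho(y)|u_\pm(v+y)|^2dy$. Integrate the definition of $c_\pm(v+y)$ against $\rho(y)$ and move the divergence onto $\rho$. By 1) and the Schwarz inequality,
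\[
J_\pm(v)^2\le C+C(1+|b(v)|)J_\pm(v),
\]
so $J_\pm\le C(1+|b|)$. As $\nabla\log\rho=u_++u_-$, the function $\Psi:=(\log\rho)^0$ satisfies $|\nabla\Psi|\le C(1+|b|)$. Hence $\Psi(s\zeta)=o(s^2)$. But Proposition~\ref{rev} gives $\Psi(s\zeta)\le C-\kappa'\E|s\zeta+x(0)|^2$. Thus $\zeta=0$.
\epf

\section{Locating an autonomous subspace}
Call a subspace $V$ \emph{invariant} if $Db(x)V\subset V$ for all $x$. Call it \emph{removable} if it is nonzero and invariant, and at least one of $g,h$ is constant along it. The aim of this section is to show that a removable subspace exists. We start with two sufficient conditions.

\begin{lem}\label{erg}{\em
Let $V$ be invariant and let $c_+$ be constant along $V$. Suppose that some continuous $\phi\ge0$ is constant along $V$ and satisfies $0<\int g\phi<\infty$. Then $h$ is constant along $V$.}
\end{lem}
\pf
Let $y$ be the adapted solution of $dy=b(y)dt+dw$ with $y(0)=x$. Both $b$ and $a_+$ have linear growth, so the formulas of Girsanov and It\^o give
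\[
h(x)\,P_t(\phi/h)(x)=\E\Bigl[e^{-\int_0^tc_+(y(s))ds}\phi(y(t))\Bigr].
\]
The projection of $y$ on $V^\perp$ solves a closed equation, so the right side is constant along $V$. Since $\phi/h\in L^1(\rho)$, the mean ergodic theorem shows that the time averages of the left side converge in $L^1(g\,dx)$ to $h\int g\phi$.
\epf

\begin{lem}\label{linear}{\em
If $\Lambda$ does not span $\R^n$, there is a removable subspace.}
\end{lem}
\pf
Each $\partial_vb$ is the vector part of $[\partial_v,K]\in\g$. By \eqref{specin} and Lemma~\ref{hyper}, $Db$ is constant along $\Lambda^\perp$. So for $\zeta\in\Lambda^\perp$ the function $\partial_\zeta b$ is constant, and equals $A\zeta$ for a fixed mean $A$. By Lemma~\ref{means}, $\Lambda^\perp$ is $A$-invariant. Choose an eigenvector $z\in(\Lambda^\perp)_\C$, so that $\partial_zb\equiv\lambda z$. Its real and imaginary parts span an invariant subspace $V$.

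After reversing time if necessary, we may assume $\operatorname{Re}\lambda\le0$. The operator $[\partial_z,K]-\lambda\partial_z=-\partial_zc_+$ vanishes by \eqref{nomult}. Applying $\partial_z$ to $(\frac12\Delta+K)h=0$ then shows that $\phi=\partial_zh/h$ satisfies $L\phi=-\lambda\phi$. Therefore
\[
\tfrac12\int\rho|\nabla\phi|^2=-\operatorname{Re}\int\rho\,\bar\phi L\phi=\operatorname{Re}\lambda\int\rho|\phi|^2\le0 .
\]
So $\phi$ is constant. Its mean is zero by \eqref{words}, and hence $h$ is constant along $V$.
\epf

\emph{Until Proposition~\ref{key} we assume that $\Lambda$ spans $\R^n$.} The bracket of the modes $(l',z')$ and $(l,z)$ is either zero or a mode of frequency $l+l'$, with direction
\begin{equation}\label{br}
\ii\bigl((z'\cdot l)z-(z\cdot l')z'\bigr).
\end{equation}
If this vector vanishes and $z'\cdot l\ne0$, then $z$ is a multiple of $z'$ and $z'\cdot l=z'\cdot l'$. Hence
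\begin{equation}\label{nz}
z'\cdot l\notin\{0,\;z'\cdot l'\}\ \Longrightarrow\ \text{the bracket is nonzero.}
\end{equation}

Call a real subspace $W$ \emph{admissible} if every mode $(l,z)$ with $l\not\perp W$ has $z\in W_\C$. The whole space is admissible, and so is any intersection of admissible subspaces. For each minimal nonzero admissible subspace $W_j$, let $\Lambda_j:=\Lambda\setminus W_j^\perp$. Let $G_j$ be the closed subgroup of $\R^n$ generated by $\Lambda_j$, and let $U_j$ be its identity component. Thus $U_j$ is a subspace, and the components of $G_j$ are countably many cosets of $U_j$, each open in $G_j$.

\begin{lem}\label{adm}{\em
\begin{enumerate}
\item There are finitely many $W_j$, say $W_1,\dots,W_p$. Each is invariant under every mean, and $G_j\perp W_k$ for $j\ne k$.
\item If $0\ne\zeta\in W_j$, the directions of the modes with $l\cdot\zeta\ne0$ span $(W_j)_\C$.
\item $U_1+\dots+U_p=\R^n$ and $W_j\cap U_j^\perp=\{0\}$.
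\end{enumerate}}
\end{lem}
\pf
1) Distinct minimal subspaces intersect trivially and directions are nonzero, so $\Lambda_j\perp W_k$ for $j\neq k$. If a finite sum $\sum\zeta_j$ with $\zeta_j\in W_j$ vanishes, each $\zeta_j$ is therefore orthogonal to $\Lambda_j$, hence to $\Lambda$, and is zero. So $p\le n$. By Lemma~\ref{means}, $e^{sA}$ permutes the $W_j$, and by continuity it fixes each of them.

2) The span is invariant under conjugation, so it is $W'_\C$ for some nonzero $W'\subset W_j$. It suffices to show that $W'$ is admissible. Let $(l',z')$ be a mode with $l'\not\perp W'$. If $l'\cdot\zeta\ne0$, then $z'\in W'_\C$ by definition. Otherwise choose a mode $(l,z)$ with $l\cdot\zeta\ne0$ and $z\cdot l'\ne0$. Since $(l+l')\cdot\zeta\ne0$, the vector \eqref{br} lies in $W'_\C$, and hence so does $z'$.

3) We claim that $\Lambda_j^\perp$ is admissible. Let $(l',z')$ be a mode with $l'\notin\operatorname{span}\Lambda_j$, so that $l'\perp W_j$. Let $(l,z)$ be a mode with $l\in\Lambda_j$. Then $l+l'$ is neither orthogonal to $W_j$ nor in $\Lambda_j$, so it is not a frequency and \eqref{br} vanishes. As $z\cdot l'=0$, we get $z'\cdot l=0$, which proves the claim. The admissible subspace $\bigcap_j\Lambda_j^\perp$ contains no $W_j$, so it is zero.

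For $l\in\Lambda_j$ and a mean $A$, the curve $e^{sA\tp}l$ stays in $\Lambda_j$, so $A\tp l\in U_j$. If $\zeta$ is orthogonal to all $U_j$, then $A\zeta\in\bigcap_j\Lambda_j^\perp=\{0\}$ for all means, and $\zeta=0$ by Lemma~\ref{means}. This is the first assertion. The second follows because $U_k\perp W_j$ for $k\ne j$.
\epf

The next lemma shows that the frequencies fill out whole groups.

\begin{lem}\label{full}{\em $G_j\subset\Lambda$ for every $j$.}
\end{lem}
\pf
Write $W=W_j$. A \emph{family} is a real-analytic map $t\mapsto(l(t),z(t),\gamma(t))$ on some $\R^m$, with $l(t)\in\R^n$, $(z(t),\gamma(t))\in\g_{l(t)}$ and $z\not\equiv0$. Choose a family for which
\[
W':=\{\zeta\in W: l(t)\cdot\zeta\text{ is constant}\}
\]
has least dimension. We claim that $W'=\{0\}$.

Suppose $0\ne\zeta\in W'$, and take a mean $A$ with $A\zeta\ne0$. Then $A\zeta\in W$. By Lemma~\ref{means}, any mode $(l',z')$ with $l'\cdot A\zeta\ne0$ generates a family with frequency $l'(s)=e^{sA\tp}l'$, and $l'(s)\cdot\zeta$ is not constant. Hence $W'\ne W$ by minimality. By Lemma~\ref{adm} we can choose this mode with $z'\in W_\C\setminus W'_\C$. Then $z'\cdot l(t)$ is not constant. By \eqref{nz} the bracket of the two families is a family in the parameters $(t,s)$. Its frequency is $l(t)+l'(s)$, so its subspace lies in $W'$ and does not contain $\zeta$. This contradicts minimality and proves the claim.

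Take modes $(l_k,z_k)$ whose frequencies form a countable symmetric dense subset of $\Lambda_j$, and let $G'$ be the countable group generated by the $l_k$. Each analytic function $z_k\cdot l(t)$ is nonconstant. So we can fix $t$ with $z(t)\ne0$ and $z_k\cdot l(t)\notin z_k\cdot G'$ for all $k$. In particular $l(t)\in\Lambda_j$. By \eqref{nz}, whenever $l\in l(t)+G'$ is a frequency, so is every $l+l_k$. Thus $\Lambda$ contains $l(t)+G'$ and its closure $G_j$.
\epf

Fix $j$ and a component $\Gamma$ of $G_j$. Let $d$ be the largest dimension, for $l\in\Gamma$, of the span of the vectors $\hat\varphi(l)$. Choose $\varphi_1,\dots,\varphi_d\in\mathcal R$ and a $d\times d$ minor of $[\hat\varphi_1\cdots\hat\varphi_d]$ that is not identically zero on $\Gamma$. Call $l\in\Gamma$ \emph{regular} if this minor is nonzero at $l$ and $l\not\perp W_j$. The modes with such frequencies will be called \emph{$j$-regular}.

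The regular points form an open subset of full Lebesgue measure in each component. At these points $\g_l$ is the annihilator of $\hat\varphi_1(l),\dots,\hat\varphi_d(l)$, and Cramer's rule gives a basis of $\g_l$ whose entries are analytic on all of $\Gamma$. This has the following consequence.

\smallskip
\noindent(G) \emph{If a linear functional on $\C^{n+1}$, with coefficients affine in $l$, is nonzero on $\g_l$ at one regular $l\in\Gamma$, then it is nonzero on $\g_l$ for almost every $l\in\Gamma$.}
\smallskip

Let $\mathcal I_+$ be the set of $j$ such that $\gamma=0$ for all $j$-regular modes. Let $\mathcal I_-$ be the set of $j$ such that $\gamma=\ii z\cdot l$ for all $j$-regular modes.

\begin{lem}\label{reg}{\em
The directions of the $j$-regular modes span $(W_j)_\C$, even if a null set of frequencies is discarded.}
\end{lem}
\pf
By (G), discarding a null set does not change the span. We may therefore keep only those $l$ for which $-l$ is also regular, so the span is $W'_\C$ with $W'\subset W_j$ real. It is nonzero by Lemma~\ref{full}. Let $(l',z')$ be a mode with $l'\not\perp W'$. Then $l'\in G_j$, and there is a $j$-regular mode $(l,z)$ with $z\cdot l'\ne0$ and $l+l'$ regular. By \eqref{br}, $z'\in W'_\C$. So $W'$ is admissible and equals $W_j$.
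\epf

We can now pass from the modes back to the vector field $b$.

\begin{lem}\label{inv}{\em
Each $W_j$ is invariant. If $j\in\mathcal I_\sigma$, then $c_\sigma$ is constant along $W_j$.}
\end{lem}
\pf
For $Z=(\xi,\gamma)$ let $\eta(Z)$ be one of the following functions:
\[
\nu\cdot\xi\ \ (\text{with }\nu\perp W_j);\qquad\gamma\ \ (\text{if }j\in\mathcal I_+);\qquad\gamma-\dv\xi\ \ (\text{if }j\in\mathcal I_-).
\]
In each case $\eta$ vanishes on the $j$-regular modes, the transform of $\eta(Z)$ is $\eta_l\cdot\tilde Z$ with $\eta_l$ affine in $l$, and
\begin{equation}\label{coc}
\eta([X,Z])=\xi_X\cdot\nabla\eta(Z)-\xi_Z\cdot\nabla\eta(X).
\end{equation}
Let $Z\in\g$ be tempered with bounded vector part.

\emph{Step 1: $\spec\eta(Z)$ contains no regular point of $G_j$.} Let $k\in\Gamma$ be regular. Since $k\not\perp W_j$, a small ball $B$ around $k$ meets $\Lambda$ only in regular points of $\Gamma$. After a cutoff equal to one near $k$, we may assume by \eqref{specin} that $\spec Z$ is a compact subset of $B\cap\Gamma$. For $\zeta\perp U_j$, Lemma~\ref{hyper} gives $\tau_\zeta\xi=e^{\ii k\cdot\zeta}\xi$, and then \eqref{nomult} gives $\tau_\zeta\gamma=e^{\ii k\cdot\zeta}\gamma$. Differentiating in $\zeta$ yields $((l-k)\cdot\zeta)\tilde Z=0$. Hence $\tilde Z$ is annihilated by every smooth function on $B$ that vanishes on $\Gamma$. For $l\in B\cap\Gamma$ the vector $\eta_l$ annihilates $\g_l$, so it is a combination of $\hat\varphi_1(l),\dots,\hat\varphi_d(l)$ with smooth coefficients. Now \eqref{specin} gives $\eta_l\cdot\tilde Z=0$.

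\emph{Step 2: $\eta(Z)$ is constant along $W_j$.} It suffices to prove this after an arbitrary compactly supported frequency cutoff, so we may assume that all derivatives of $\xi$ are bounded. If $X=(l,z)$ is a $j$-regular mode, then Step~1 applies to $[X,Z]$, and \eqref{coc} gives
\[
\eta([X,Z])=e^{\ii l\cdot x}\partial_z\eta(Z).
\]
Fix $k\in\R^n$. For almost every $l\in G_j$, the point $k+l$ is regular if $k\in G_j$, and lies outside $\Lambda$ if $k\notin G_j$. In either case $k\notin\spec\partial_z\eta(Z)$. By Lemma~\ref{reg} the same is then true for every $z\in W_j$. As $k$ was arbitrary, $\partial_z\eta(Z)=0$.

Apply Step~2 to $Z=[\partial_v,K]$ for all $v$. It shows that $\partial_\zeta\eta(K)$ is constant for $\zeta\in W_j$. In the first case the constant is $\nu\cdot\partial_\zeta b=\nu\cdot A\zeta$, which is zero by Lemma~\ref{adm}. In the other two cases $\eta(K)=-c_\pm$, and the constant is zero because $c_\pm^0$ is bounded.
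\epf

The last lemma moves between frequencies by products of modes, as in irreducibility proofs for modules over vector fields on a torus \cite{Rao}.

\begin{lem}\label{diff}{\em
Either $\prod_{j\in\mathcal I_+}(\tau_{v_j}-1)h=0$ for all choices of $v_j\in W_j$, or $\prod_{j\in\mathcal I_-}(\tau_{v_j}-1)g=0$ for all such choices.}
\end{lem}
\pf
A mode maps $e^{\ii q\cdot x}$ to $(\ii z\cdot q+\gamma)e^{\ii(q+l)\cdot x}$. For $q,q'\in\R^n$ write $q\to q'$ if a nonempty product of modes maps $e^{\ii q\cdot x}$ to a nonzero multiple of $e^{\ii q'\cdot x}$. Call $q$ a \emph{$j$-sink} if $\ii z\cdot q+\gamma=0$ for all $j$-regular modes, and a \emph{$j$-source} if $\ii z\cdot(q-l)+\gamma=0$ for all of them. Passing to conjugate modes and using (G), we see that both properties are preserved by $q\mapsto-q$. Comparing the conditions for $q$ and $-q$, and using Lemma~\ref{reg}, gives
\begin{equation}\label{sink}
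\begin{aligned}
q\text{ is a $j$-sink}&\ \Longrightarrow\ q\perp W_j\text{ and }j\in\mathcal I_+,\\
q\text{ is a $j$-source}&\ \Longrightarrow\ q\perp W_j\text{ and }j\in\mathcal I_-.
\end{aligned}
\end{equation}

Suppose that $q$ is not a $j$-sink, $q'$ is not a $j$-source, and $q'-q\in G_j$. By (G) there are components $\Gamma,\Gamma'$ such that $q\to q+l$ for almost all $l\in\Gamma$, and $q'-l'\to q'$ for almost all $l'\in\Gamma'$. By Lemma~\ref{full} there is a mode $(m,z)$ with $m\in\Lambda_j$ in the component $q'-q-\Gamma-\Gamma'$. By Lemma~\ref{adm}, $z\cdot l$ is not constant on $\Gamma$. Hence for almost every $l\in\Gamma$,
\[
q\to q+l\to q+l+m\to q' .
\]

Now fix $k\in\R^n$ and write $k=k_1+\dots+k_p$ with $k_j\in U_j$. Adding $k_j$ does not change the projection on any $W_{j'}$ with $j'\ne j$. So we can add the $k_j$ one after another, and \eqref{sink} shows that $q\to q+k$ for every $q$ outside
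\[
\Sigma_k:=\bigcup_{j\in\mathcal I_+}W_j^\perp\ \cup\bigcup_{j\in\mathcal I_-}(W_j^\perp-k).
\]
The corresponding product of modes has the form $e^{\ii k\cdot x}P(\nabla)$, where $P$ is a polynomial with $P(\ii q)\ne0$. It maps $\tau_vh\in M$ into $N$. Therefore the function
\[
B_k(v):=\int g(x)\,e^{\ii k\cdot x}\,h(x+v)\,dx
\]
satisfies $P(\nabla)B_k=0$. Also $|B_k|\le1$ by \eqref{words}. It follows that $\spec B_k\subset\Sigma_k$.

For $v_j,v'_j\in W_j$, Lemma~\ref{hyper} now gives
\[
\prod_{j\in\mathcal I_+}(\tau_{v_j}-1)\prod_{j\in\mathcal I_-}(\tau_{v'_j}-e^{-\ii k\cdot v'_j})\,B_k=0 .
\]
After a change of variables this reads $\int g_1(x)e^{\ii k\cdot x}h_1(x+v)dx=0$, where
\[
g_1=\prod_{j\in\mathcal I_-}(\tau_{-v'_j}-1)g,\qquad h_1=\prod_{j\in\mathcal I_+}(\tau_{v_j}-1)h .
\]
This holds for all $k$ and $v$, and $g_1\tau_vh_1$ is continuous and integrable. Hence $g_1(x)h_1(y)=0$ for all $x,y$. Since the $v_j$ and the $v'_j$ are chosen independently, the lemma follows.
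\epf

\begin{prop}\label{key}{\em
Every Lipschitz model of a tame diffusion on $\R^n$, $n\ge1$, has a removable subspace.}
\end{prop}
\pf
By Lemma~\ref{linear} we may assume that $\Lambda$ spans $\R^n$. Suppose the first alternative of Lemma~\ref{diff} holds. Choose a minimal set $\mathcal J\subset\mathcal I_+$ such that $\prod_{j\in\mathcal J}(\tau_{v_j}-1)h=0$ for all $v_j\in W_j$. It is nonempty because $h\ne0$. Fix $m\in\mathcal J$. By minimality some function
\[
f=\prod_{j\in\mathcal J\setminus\{m\}}(\tau_{v_j}-1)h
\]
is not identically zero. It is constant along $W_m$, and $\int g|f|\le2^p$ by \eqref{words}. By Lemma~\ref{inv} we can apply Lemma~\ref{erg} with $V=W_m$ and $\phi=|f|$. So $W_m$ is removable. In the second alternative use $g$ and $c_-$, and apply Lemma~\ref{erg} to the reversed process.
\epf

\section{Combining forward and backward dynamics}
\begin{defn}{\em
A \emph{causality chain} of $\x$ consists of subspaces $\{0\}=Y_0\subset Y_1\subset\dots\subset Y_r=\R^n$, with orthogonal projections $\pi_j$, and signs $\sigma_1,\dots,\sigma_r$, such that $Y_{j-1}$ is $\sigma_j$-autonomous for $\pi_j\x$ for $j=r,\dots,1$.}
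\end{defn}

The definition is read from $j=r$ downwards. By Proposition~\ref{lift} each $\pi_j\x$ is a tame diffusion. We denote its drifts by $a^{(j)}_\pm$ and its density by $\rho_j$, with $\rho_0=1$, and regard them as functions on $\R^n$ through $\pi_j$. All these objects depend on the process and the chain alone. The classification can now be stated.

\begin{thm}\label{main}{\em
Let $\x$ be a tame diffusion. For every causality chain, the field
\begin{equation}\label{formula}
b=a_+-\sum_{j:\ \sigma_j=-}\nabla\log\frac{\rho_j}{\rho_{j-1}}
=\sum_{j=1}^r(\pi_j-\pi_{j-1})\,a^{(j)}_{\sigma_j}
\end{equation}
is a model of $\x$. Conversely, every Lipschitz model of $\x$ has the form \eqref{formula} for a causality chain with $r\le n$.}
\end{thm}
\pf
Start with the zero field on $Y_0$ and apply Proposition~\ref{lift} $r$ times. The result is a model of $\x$. Equation \eqref{rec} gives the first expression in \eqref{formula}, and \eqref{lifted} gives the second.

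For the converse we use induction on $n$, the case $n=0$ being trivial. Let $V$ be a removable subspace, and let $\pi$ be the orthogonal projection on $Y=V^\perp$. Invariance of $V$ means that $\pi b=b'\circ\pi$, where $b'=\pi b|_Y$ is tame and Lipschitz. Put $\sigma=+$ if $h$ is constant along $V$, and $\sigma=-$ otherwise. The field $a_\sigma-b$ equals $\nabla\log h$ in the first case and $-\nabla\log g$ in the second. So it is constant along $V$ and takes values in $Y$. Hence $Y$ is $\sigma$-autonomous and \eqref{lifted} holds. By Proposition~\ref{lift}, $b'$ is a Lipschitz model of $\pi\x$, and by induction it comes from a causality chain in $Y$. Appending $\R^n$ with the sign $\sigma$ gives a chain for $b$.
\epf

The second expression in \eqref{formula} is a cascade: each layer is driven by the preceding ones and runs in the direction $\sigma_j$. Different chains may give the same model, but the total dimension $k$ of the backward layers depends only on $b$. Indeed, stationarity gives $\E[x\cdot a_+(x)]=-n/2$, and integration by parts gives $\E[x\cdot\nabla\log\rho_j(x)]=-\dim Y_j$. Therefore
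\[
\E[x(0)\cdot b(x(0))]=k-\tfrac n2 .
\]
The integer $k$ plays the role of the number of flipped poles.

\begin{cor}{\em
Let $b$ be a Lipschitz model of a tame diffusion $\x$. Then $b=a_+$ or $b=a_-$ in each of the following cases:
\begin{enumerate}
\item $\x$ has no autonomous subspace of either sign other than $\{0\}$ and $\R^n$;
\item the matrices $Db(x)$ have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{enumerate}}
\end{cor}
\pf
Take a chain for $b$ with strict inclusions. Then $Y_{r-1}$ is autonomous, and $Y_{r-1}^\perp$ is invariant by \eqref{formula}. In both cases $r=1$.
\epf

For Gaussian processes we recover the Riccati parametrization of \cite{PP}, now without assuming that the model is linear.

\begin{cor}{\em
Let $\x$ be the stationary solution of $dx=Fx\,dt+dw$, where the eigenvalues of $F$ have negative real parts. Its Lipschitz models are exactly the fields $b(x)=(F+Q)x$, where $Q$ is a symmetric solution of
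\begin{equation}\label{are}
F\tp Q+QF+Q^2=0 .
\end{equation}
Each of them comes from a chain with at most two layers.}
\end{cor}
\pf
The $\rho_j$ are centred Gaussian densities, so \eqref{formula} gives $u_+=-Qx$ with $Q$ symmetric. Then $2c_+=-\operatorname{tr}Q-x\tp(F\tp Q+QF+Q^2)x$, and boundedness of $c_+^0$ yields \eqref{are}. Conversely, \eqref{are} makes $\ker Q$ invariant under $F$, so $Y=\operatorname{im}Q$ is $+$-autonomous. On $Y$ the inverse of $Q$ solves the Lyapunov equation for the covariance of the projected process, and hence equals that covariance. Thus $b$ comes from the chain $\{0\}\subset Y\subset\R^n$ with signs $(-,+)$.
\epf

The reduction to two layers fails for nonlinear processes.

\begin{prop}{\em
For each $n$ there is a tame diffusion on $\R^n$ with a Lipschitz model that comes from no chain of fewer than $n$ layers.}
\end{prop}
\pf
Let $b_j(x)=(-1)^jx_j+\sin x_{j-1}$, with $x_0=0$. We build the process one coordinate at a time. For odd $j$ put
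\[
x_j(t)=\int_{-\infty}^te^{s-t}\bigl(\sin x_{j-1}(s)\,ds+d\beta_j(s)\bigr),
\]
with a new independent Wiener process $\beta_j$. For even $j$ do the same for the reversed process, with $-\sin$ in place of $\sin$. Each $x_j(t)$ is a Gaussian variable plus a bounded one. By Propositions~\ref{rev} and~\ref{lift}, the result is a tame diffusion with model $b$.

The span of the differences $Db(x)-Db(y)$ contains the lower shift matrix. Hence, in any chain for $b$, each $Y_j$ is spanned by an initial set of coordinate vectors. An even coordinate cannot lie in a forward layer, because an adapted solution of $dx_j=(x_j+\sin x_{j-1})dt+dw_j$ diverges with positive probability. By time reversal, an odd coordinate cannot lie in a backward layer. So no layer contains two consecutive coordinates.
\epf

\section*{Conclusion}
For tame diffusions with additive noise of full rank, every Lipschitz white noise model is a cascade of forward and backward equations, and \eqref{formula} expresses it through the invariant densities of a chain of Markovian projections. Pole flipping is the Gaussian case of this construction. The converse part of the theorem uses the bound on $Db$, the Gaussian tails, and the fact that the noise can translate the state in every direction. We have not settled whether a similar classification holds for non-Lipschitz models, or for singular or state-dependent noise.

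\end{document}
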